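\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\bhv}{\mathbb{T}_N}
\newcommand{\ort}{\mathbb{S}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Qrb}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\clu}{\mathcal{E}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\wst}[1]{\mathcal{P}^1(#1)}

\begin{document}
\title{Stickiness Is Unavoidable in Phylogenetic Tree Spaces and Other Singular Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fr\'echet means in Billera-Holmes-Vogtmann tree spaces can be sticky: a whole Wasserstein-open set of distributions has unresolved mean trees. We show that the cause is topological. Call a \emph{mean} any continuous map from distributions to points that fixes point masses and is unchanged when two distributions with the same mean are pooled. Whatever the metric, every mean on tree space is sticky on every stratum of codimension one, and no deeper stratum has this property. If the mean treats the taxa symmetrically, then sample means collapse to the star tree for a dense set of exchangeable distributions. More generally, a simplicial complex without free faces carries a non-sticky mean near a point if and only if it is a topological manifold there. At the remaining points, every choice of metric leads to Fr\'echet means that are non-unique or sticky.
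\end{abstract}

\section{Introduction}

The tree spaces of Billera, Holmes and Vogtmann (BHV) \cite{bhv} are the most developed setting for statistics on samples of phylogenies. For a complete separable metric space $(M,d)$, let $\wst{M}$ be the set of Borel probability distributions with finite first moment. It is complete under the Wasserstein distance \cite[Chapter 6]{villani}
\begin{align*}
 W_1(\Prb,\Qrb)=\inf\big\{\EE\, d(X,Y) : X\sim\Prb,\ Y\sim\Qrb\big\}.
\end{align*}
The Fr\'echet means of $\Prb\in\wst{M}$ are the minimizers of
\begin{align}\label{eq:frechet}
 F_\Prb(z)=\frac12\int_M\big(d^2(z,y)-d^2(x,y)\big)\,\diff\Prb(y),\qquad z\in M,
\end{align}
where $x\in M$ is any base point. BHV spaces are Hadamard spaces, so the minimizer is unique and depends continuously on $\Prb$ \cite{sturm}. It can, however, be \emph{sticky}: it may remain an unresolved tree under all small perturbations of $\Prb$ and for all large samples \cite{openbook,kale,barden}. Lammers, Van, Nye and Huckemann \cite{types} related three notions of stickiness in BHV spaces to one another and to the directional derivatives of $F_\Prb$. Later work extends this to other spaces with an upper curvature bound \cite{flavors} and develops inference that copes with stickiness \cite{lnh,jaffe}.

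These results take the geometry as given, and leave open whether a better geometry or a better notion of mean would remove the effect. Stickiness is among the motivations for tropical tree space \cite{tropical}, and experiments suggest that it is milder in wald space \cite{wald}. On the other hand, Hotz et al.\ \cite{openbook} suggested that stickiness on open books has a topological cause.

In this paper, we prove that it does. We consider all rules that are continuous, send the point mass at $y$ to $y$, and keep their value when two distributions with the same value are pooled. We assume no curvature bound, no smoothness and no loss function. Our results are the following.
\begin{itemize}
\item On tree space, every such rule is Wasserstein sticky on every stratum of codimension one, while all deeper strata can be avoided simultaneously (Theorem \ref{thm:bhv}). Neither continuity nor pooling can be dropped (Proposition \ref{prop:axioms}).
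\item If the rule respects relabelling of the taxa, then sample stickiness at the star tree is forced as well (Theorem \ref{thm:star}).
\item A simplicial complex without free faces admits a non-sticky rule near a point exactly when it is a topological manifold there (Theorem \ref{thm:manifold}).
\end{itemize}
The first and the third result rest on a criterion in terms of the link of a stratum (Theorem \ref{thm:main}).

The classical obstruction to averaging is global: continuous symmetric means on a connected finite polyhedron require contractibility \cite{egh,chichilnisky}. The closest recent work is by Huckemann and Lytchak \cite{hl}, who show that non-unique Fr\'echet means are dense on non-contractible Alexandrov spaces with a lower curvature bound. Neither result applies to tree space, which is contractible. Our obstruction is local and comes from pooling. This property is known as consistency in the theory of voting and of consensus trees \cite{young,barthelemy}, and as convexity of level sets in the theory of elicitation \cite{osband,steinwart}.

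For three leaves the reason is elementary. Tree space is then a tripod. Take one point on each leg and consider the triangle of their mixtures. The mixtures that are sent to the centre form a convex set whose complement has at least three components, so this set has interior points. For more leaves, the preimage of a stratum is a union of infinitely many convex sets, and it need be neither convex nor tamely embedded. Section \ref{sec:fibres} deals with this difficulty.

\section{Tree Space and Conical Charts}

Let $N\ge3$. We describe an interior edge of a rooted tree with leaves $1,\dots,N$ by its \emph{cluster}, the set of leaves below it. Let $\clu$ be the set of all $e\subset\{1,\dots,N\}$ with $2\le|e|\le N-1$. Two clusters are \emph{compatible} if they are nested or disjoint. Tree space $\bhv\subset\RR^\clu$ consists of the non-negative vectors whose support is pairwise compatible, and the BHV metric is the induced length metric. The origin $\star$ is the \emph{star tree}. The trees with a given support of size $N-2-l$ form a \emph{stratum of codimension $l$}. Those in strata of codimension zero are \emph{resolved}.

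For a non-empty finite simplicial complex $L$, let $cL=L\times[0,\infty)/L\times\{0\}$ be its cone, with apex $o$.

\begin{definition}
A \emph{conical chart} of $M$ is an open set $U\subset M$ together with a homeomorphism $U\cong\RR^m\times cL$, where $m\ge0$. We call $L$ its \emph{link} and $S=\RR^m\times\{o\}$ its \emph{spine}.
\end{definition}

A stratum of codimension one in $\bhv$ and the three adjacent resolved strata form a conical chart with $m=N-3$, whose link consists of three points. The whole of $\bhv$ is a conical chart with spine $\{\star\}$. Its link is homotopy equivalent to a wedge of $(N-1)!$ spheres of dimension $N-3$ \cite{vogtmann,robinson}.

In any conical chart we put
\begin{align*}
 B=[-2,2]^m\times c_1L,\qquad V=[-1,1]^m\times\{o\},
\end{align*}
where $c_1L$ is the image of $L\times[0,1]$, and we write $\partial B$ for the frontier of $B$. For $x\in V$, radial scaling about $x$ is a deformation retraction of $U\setminus\{x\}$ onto $\partial B$. Both $B$ and $U$ are contractible.

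\section{Means and Their Notions of Stickiness}

\begin{definition}\label{def:mean}
A \emph{mean} on $M$ is a map $b:\dom\to M$, defined on a convex open set $\dom\subset\wst{M}$, with the following properties.
\begin{description}
\item[Unanimity.] $b(\delta_y)=y$ whenever $\delta_y\in\dom$.
\item[Continuity.] $b$ is continuous with respect to $W_1$.
\item[Pooling.] If $b(\Prb)=b(\Qrb)=x$, then $b((1-t)\Prb+t\Qrb)=x$ for $0\le t\le1$.
\end{description}
It is a mean \emph{near $x$} if $\delta_x\in\dom$, and it is \emph{global} if $\dom=\wst{M}$.
\end{definition}

Pooling holds for every unique minimizer of an expected loss and for every unique root of a system of estimating equations. In particular, the Fr\'echet mean of a Hadamard space is a global mean. The following notions from \cite{kale,types} make sense for any map $b:\dom\to M$. We write $\Prb_n$ for the empirical measure of the first $n$ terms of an i.i.d.\ sequence with law $\Prb$.

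\begin{definition}
A distribution $\Prb\in\dom$ is \emph{Wasserstein sticky} on $S\subset M$ if $b$ maps a neighbourhood of $\Prb$ into $S$. It is \emph{perturbation sticky} on $S$ if, for each $\Qrb\in\wst{M}$, we have $b((1-t)\Prb+t\Qrb)\in S$ for all small $t>0$. It is \emph{sample sticky} on $S$ if almost surely $b(\Prb_n)\in S$ for all large $n$. We say that $b$ \emph{sticks to $S$} if some distribution is Wasserstein sticky on $S$.
\end{definition}

The first notion implies the other two, because the mixtures and the empirical measures converge to $\Prb$ in $W_1$. The Wasserstein sticky distributions form an open set. On $\bhv$, if there is one, then there is also one with a positive density on the resolved trees.

We shall study a mean through its restrictions to finite-dimensional simplices. Fix a conical chart $U$.

\begin{definition}
Let $K\subset\RR^D$ be compact and convex with non-empty interior $\Omega$. A continuous map $f:K\to U$ is \emph{essential} if there is a continuous map $s:B\to\Omega$ such that $f\circ s$ is homotopic to the inclusion through maps of pairs $(B,\partial B)\to(U,U\setminus V)$.
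\end{definition}

\begin{lemma}\label{lem:finite}
Let $b$ be a mean with values in $U$ and with $\delta_y\in\dom$ for all $y\in B$. There is $\eta>0$ with the following property. If $\Qrb_0,\dots,\Qrb_D\in\dom$ satisfy
\begin{align}\label{eq:net}
 \max_{y\in B}\min_i W_1(\Qrb_i,\delta_y)<\eta,
\end{align}
then the map $f(\lambda)=b(\sum_i\lambda_i\Qrb_i)$ on the standard $D$-simplex is essential and has convex fibres.
\end{lemma}

\begin{proof}
The fibres are convex by pooling. The set $U$ is a locally compact polyhedron, and $\partial B$ and $V$ are disjoint and compact. Hence there is $\epsilon>0$ such that every continuous map $B\to U$ that moves points by less than $\epsilon$ is homotopic to the inclusion in the required way. By unanimity, continuity and compactness of $B$, there is $\eta>0$ such that $d(b(\Qrb),y)<\epsilon$ whenever $y\in B$, $\Qrb\in\dom$ and $W_1(\Qrb,\delta_y)<2\eta$.

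Let $\lambda_i(y)$ be proportional to $\max\{0,\eta-W_1(\Qrb_i,\delta_y)\}$, with sum one. These functions are continuous on $B$, and $W_1(\sum_i\lambda_i(y)\Qrb_i,\delta_y)<\eta$. To obtain $s(y)$, move $\lambda(y)$ a small fixed fraction of the way to the centre of the simplex. \qed
\end{proof}

The way back to $\wst{M}$ is given by the known fact that mixing is an open operation, cf.\ \cite{eifler}.

\begin{lemma}\label{lem:open}
Let $\lambda_0,\dots,\lambda_D>0$ have sum one. Then $(\Qrb_i)_i\mapsto\sum_i\lambda_i\Qrb_i$ is an open map from $\wst{M}^{D+1}$ to $\wst{M}$.
\end{lemma}

\begin{proof}
Let $\Prb=\sum_i\lambda_i\Qrb_i$ and $W_1(\Prb,\Prb')<\epsilon$. Write a coupling of cost less than $\epsilon$ as $\Prb(\diff y)\kappa(y,\diff y')$, and put $\Qrb_i'=\int\kappa(y,\cdot)\,\diff\Qrb_i(y)$. Then $\sum_i\lambda_i\Qrb_i'=\Prb'$ and $\sum_i\lambda_iW_1(\Qrb_i,\Qrb_i')<\epsilon$. \qed
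\end{proof}

\section{Maps with Convex Fibres}\label{sec:fibres}

Cohomology means sheaf cohomology with constant coefficients in a field $\FF$. On locally contractible spaces it agrees with singular cohomology. We write $H_c^*$ for compact supports. The first three of the following standard facts, and the formalism of derived categories, can be found in \cite{iversen,ks}. The fourth is due to Fort \cite{fort}.

\begin{enumerate}[(F1)]
\item \emph{Alexander duality.} If $Z$ is closed and $O$ is open in $\RR^D$, then $H^j(O,O\setminus Z)$ is the dual of $H_c^{D-j}(O\cap Z)$. Restriction to a smaller open set is dual to extension by zero.
\item \emph{Vietoris-Begle.} A proper surjection between locally compact metrizable spaces whose fibres are compact convex subsets of $\RR^D$ induces an isomorphism on $H_c^*$.
\item The hypercohomology of a bounded complex of sheaves over a compact subset of a manifold is the direct limit of that over its open neighbourhoods.
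\item An upper semicontinuous map from a complete metric space to the non-empty compact subsets of $\RR^D$ is continuous in the Hausdorff metric at a dense set of points.
\end{enumerate}

Let $f:K\to U$ be essential, let $x\in V$, and let $K'$ be convex with $s(B)\subset K'\subset K$. Then
\begin{align}\label{eq:injective}
 f^*:H^*(U,U\setminus\{x\})\to H^*\big(K',K'\setminus f^{-1}(x)\big)\quad\text{is injective,}
\end{align}
because its composition with $s^*$ is an isomorphism onto $H^*(B,\partial B)$.

\medskip\noindent
\textbf{Assumption 1:} The conical chart satisfies one of the following conditions.
\begin{enumerate}[(i)]
\item $L$ is disconnected, and $\dim H^*(L)\ge3$ for some field $\FF$.
\item For some field $\FF$, two classes of positive degree in $H^*(L)$ have non-zero cup product.
\item $m=0$, $L$ is connected, and $\pi_1(L)$ is not a free group. (The trivial group counts as free.)
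\end{enumerate}

\begin{proposition}\label{prop:interior}
Under Assumption 1, let $f:K\to U$ be essential with convex fibres. Then $Z=f^{-1}(S)$ has interior points in $\RR^D$.
\end{proposition}

\begin{proof}
The set $Z$ is compact. Suppose that it has empty interior.

In case (iii), $Z$ is convex and therefore lies in a hyperplane. The composition $\partial B\to\Omega\setminus Z\to U\setminus S$ of $s$ and $f$ is a homotopy equivalence, so $\pi_1(L)$ embeds in a fundamental group of $\Omega\setminus Z$. In particular, $Z$ meets $\Omega$. Choose $a_+,a_-\in\Omega$ strictly on opposite sides of the hyperplane. The two sets $\{z\in\Omega:[a_\pm,z]\cap Z=\emptyset\}$ are open and star-shaped, and their union is $\Omega\setminus Z$. A union of two contractible open sets is homotopy equivalent to the suspension of their intersection, so its fundamental groups are free. Subgroups of free groups are free, which contradicts (iii).

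For cases (i) and (ii) we compute the cohomology of the complement of $Z$ near one generic fibre, and then embed $H^*(L)$ in it.

\smallskip\noindent
\emph{Step 1: a generic fibre.}
Let $K'\subset\Omega$ be the convex hull of $s(B)$, which is compact. For $x'\in S$ write $C_{x'}=f^{-1}(x')$. Since $\dim H^*(L)\ge3$ in both cases, $H^*(U,U\setminus\{x'\})\neq0$. So $C_{x'}$ meets $K'$ for every $x'\in V$, by (\ref{eq:injective}). By (F4), the map $x'\mapsto C_{x'}$ is continuous at some point $x$ in the interior of $V$ relative to $S$.

Put $C=C_x$. Let $A$ be its affine hull, $p=\dim A$, and $C^\circ$ its interior relative to $A$. As $C$ meets $\Omega$, we have $C^\circ\subset\Omega$. With the orthogonal projection $\pi$ onto $A$, define
\begin{align*}
 \Phi:Z\to A\times S,\qquad \Phi(z)=(\pi(z),f(z)),\qquad Y=\Phi(Z).
\end{align*}
The slice of $Y$ over $x'$ is the compact convex set $\pi(C_{x'})$, and it converges to $C$ as $x'\to x$. Comparing support functions, we see that any compact subset of $C^\circ$ is contained in this slice for all $x'$ near $x$. Thus
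\begin{align}\label{eq:nbhd}
 Y\text{ is a neighbourhood of }C^\circ\times\{x\}\text{ in }A\times S\cong\RR^{p+m}.
\end{align}

\noindent
\emph{Step 2: local cohomology along the fibre.}
Let $\mathcal H^j$ be the sheaf on $\Omega$ associated with $O\mapsto H^j(O,O\setminus Z)$, and let $c\in C\cap\Omega$. The map $\Phi$ is closed, its fibres are convex, and $\Phi^{-1}(c,x)=\{c\}$. So if $G$ runs through the open neighbourhoods of $(c,x)$ in $Y$, then $\Phi^{-1}(G)$ runs through a neighbourhood basis of $c$ in $Z$. By (F1) and (F2), the stalk at $c$ is
\begin{align}\label{eq:stalk}
 \mathcal H^j_c=\varinjlim_G H_c^{D-j}(G)^\vee,
\end{align}
where $^\vee$ denotes the dual space.

If $c\in C^\circ$, then by (\ref{eq:nbhd}) we may take for $G$ open balls of $\RR^{p+m}$. Any inclusion of such balls induces an isomorphism on $H_c^*$. Put $q=D-p-m$. It follows that on $C^\circ$ the sheaf $\mathcal H^j$ vanishes for $j\ne q$, and that $\mathcal H^q$ is locally constant of rank one, hence constant. Since $Z$ has empty interior, $\mathcal H^j=0$ for $j\le0$. Therefore $q\ge1$.

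If $c\notin C^\circ$, we claim that (\ref{eq:stalk}) vanishes. Fix $G$ and a point $c_0\in C^\circ$. Choose a continuous function $\chi:Y\to[0,1]$ with $\chi(c,x)>0$ and with support in $G$. By (\ref{eq:nbhd}) we can make the support so small that $(c_0,x')\in Y$ for all $(z,x')$ in it. The slices of $Y$ are convex, so
\begin{align*}
 g_t(z,x')=\big(z+t\chi(z,x')(c_0-z),\,x'\big),\qquad 0\le t\le1,
\end{align*}
is a homotopy of self-maps of $Y$ that fixes $Y\setminus G$. The image of $g_1$ misses $(c,x)$. Indeed, a point of $C\times\{x\}$ with $\chi>0$ moves into $C^\circ\times\{x\}$, and a point with $\chi=0$ is fixed and differs from $(c,x)$. Being compact, the image misses a neighbourhood $G'\subset G$ of $(c,x)$. Hence the inclusion $(Y,Y\setminus G)\to(Y,Y\setminus G')$ is homotopic to a map into $Y\setminus G'$. The map $H_c^*(G')\to H_c^*(G)$ that it induces is therefore zero, which proves the claim.

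\smallskip\noindent
\emph{Step 3: a splitting.}
Let $\jmath:\Omega\setminus Z\to\Omega$ and $\iota:C^\circ\to C\cap\Omega$ be the inclusions. Restrict the distinguished triangle
\begin{align*}
 R\Gamma_Z\FF\longrightarrow\FF\longrightarrow R\jmath_*\FF\overset{+1}{\longrightarrow}
\end{align*}
from $\Omega$ to $C\cap\Omega$. The first term has cohomology sheaves $\mathcal H^j$, so by Step 2 its restriction is $\iota_!\FF[-q]$. The first arrow thus becomes an element of
\begin{align*}
 \operatorname{Hom}(\iota_!\FF[-q],\FF)=H^q(C^\circ)=0,
\end{align*}
where we have used $q\ge1$ and the convexity of $C^\circ$. Consequently, the restriction of $R\jmath_*\FF$ is isomorphic to $\FF\oplus\iota_!\FF[1-q]$. By (F3), for every compact $T\subset C\cap\Omega$,
\begin{align}\label{eq:split}
 h^j(T):=\varinjlim_{O\supset T}H^j(O\setminus Z)=H^j(T)\oplus I^j(T),\qquad I^j(T)\cong H_c^{j+1-q}(T\cap C^\circ).
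\end{align}
Here $O$ runs through the open neighbourhoods of $T$ in $\Omega$. The decomposition is compatible with restriction to compact subsets of $T$. The cup product makes $h^*(T)$ a graded ring, whose unit lies in the first summand.

\smallskip\noindent
\emph{Step 4: products vanish.}
From now on let $T=C\cap K'$, a non-empty compact convex set. If $T\subset C^\circ$, then $\dim h^*(T)=2$ by (\ref{eq:split}).

Suppose instead that $T_0=T\setminus C^\circ$ is non-empty, and let $\alpha,\beta\in I^*(T)$. Since $I^*(T_0)=0$, the class $\alpha$ vanishes on $O_0\setminus Z$ for some open $O_0\supset T_0$. The convex hull $T_1$ of $T\setminus O_0$ is a compact subset of $T\cap C^\circ$. Up to the shift in degree, the restriction $I^*(T)\to I^*(T_1)$ is the composition
\begin{align*}
 H^*(T,T_0)\to H^*(T)\to H^*(T_1).
\end{align*}
The first map is zero because $T$ is contractible and $T_0\neq\emptyset$. So $\beta$ vanishes on $O_1\setminus Z$ for some open $O_1\supset T_1$. We take $O_0$ and $O_1$ inside a neighbourhood of $T$ on which both classes are represented. By the relative cup product, $\alpha\smile\beta$ vanishes on $(O_0\cup O_1)\setminus Z$, and $O_0\cup O_1\supset T$. Thus all products in $I^*(T)$ are zero. The ring $h^0(T)$ consists of germs of locally constant functions and has no non-zero nilpotent elements, so $I^0(T)=0$.

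We have shown that one of the following holds:
\begin{enumerate}[(a)]
\item $\dim h^*(T)=2$;
\item $h^0(T)=\FF$, and all products of classes of positive degree in $h^*(T)$ vanish.
\end{enumerate}

\noindent
\emph{Step 5: the link embeds.}
The map $f$ induces a homomorphism of graded rings $H^*(L)=H^*(U\setminus S)\to h^*(T)$. Let $\gamma$ be in its kernel, so that $f^*\gamma=0$ on $O\setminus Z$ for some open $O\supset T$. Let $\delta\gamma\in H^*(U,U\setminus S)$ be the coboundary of $\gamma$, and let $\omega\in H^m(U,U\setminus(\{x\}\times cL))$ be the pull-back of a generator of $H^m(S,S\setminus\{x\})$. Then
\begin{align*}
 \omega\smile\delta\gamma\in H^*(U,U\setminus\{x\})
\end{align*}
pulls back to zero on the pair $(O\cap K',(O\cap K')\setminus C)$. By excision it pulls back to zero on $(K',K'\setminus C)$, so it is zero by (\ref{eq:injective}). The K\"unneth formula now gives $\delta\gamma=0$. Hence $\gamma$ is a multiple of the unit. The unit of $h^*(T)$ is non-zero, so $\gamma=0$.

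Thus $H^*(L)$ is a graded subring of $h^*(T)$. Each of (a) and (b) then excludes both (i) and (ii). \qed
\end{proof}

\section{Unavoidable Stickiness}

\begin{theorem}\label{thm:main}
Let $M$ be a complete separable metric space with a conical chart that satisfies Assumption 1. Let $x$ be a point of its spine $S$, and let $b$ be any mean near $x$. Then every neighbourhood of $\delta_x$ contains a distribution that is Wasserstein sticky, and hence perturbation sticky and sample sticky, on $S$.
\end{theorem}

\begin{proof}
Replace $\dom$ by an open ball about $\delta_x$ that lies in the given neighbourhood and is mapped into $U$. Translate and rescale the chart so that $\delta_y\in\dom$ for all $y\in B$. For large $D$, the tuples $(\Qrb_0,\dots,\Qrb_D)\in\dom^{D+1}$ that satisfy (\ref{eq:net}) form a non-empty open subset $\mathcal Q$ of a complete metric space. For a probability vector $\lambda$ with positive rational entries, put
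\begin{align*}
 \mathcal Q_\lambda=\Big\{(\Qrb_i)_i\in\mathcal Q: b\Big(\sum_i\lambda_i\Qrb_i\Big)\in S\Big\}.
\end{align*}
These countably many sets are closed in $\mathcal Q$, and they cover $\mathcal Q$ by Lemma \ref{lem:finite} and Proposition \ref{prop:interior}. By Baire's theorem one of them has an interior point. By Lemma \ref{lem:open}, $b^{-1}(S)$ has an interior point. \qed
\end{proof}

\begin{remark}
The point masses enter the proof only as a continuous family $y\mapsto\Prb^y$ with $b(\Prb^y)=y$. Theorem \ref{thm:main} therefore also holds for estimators based on data in another complete separable metric space, provided that they are continuous, satisfy pooling, and are Fisher consistent for such a family.
\end{remark}

A simplex of a complex is a \emph{free face} if its link is a single point. Complexes without free faces are the singular analogues of manifolds without boundary.

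\begin{theorem}\label{thm:manifold}
Let $M$ be a complete separable metric space that is homeomorphic to a locally finite simplicial complex without free faces. For $x\in M$ the following statements are equivalent.
\begin{enumerate}
\item The point $x$ has a neighbourhood homeomorphic to a Euclidean space.
\item There is a mean near $x$ that sticks to no nowhere dense subset of $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
``$1\implies2$'': Let $\varphi$ be a Euclidean chart at $x$, and let $\psi$ be a bounded continuous map on $M$ that agrees with $\varphi$ near $x$. Then $b(\Prb)=\varphi^{-1}(\int\psi\,\diff\Prb)$ is a mean on a small ball about $\delta_x$. Any neighbourhood of $\Prb$ contains $(1-t)\Prb+t\delta_y$ for some $t>0$ and all $y$ near $x$, so its image has interior points.

``$2\implies1$'': Call a finite complex of dimension $l\ge-1$ \emph{spherical} if it has the reduced integral homology of the $l$-sphere. If all non-empty simplices of a finite complex have spherical links, then each of its components is pure, and thus is a closed homology manifold. This follows by induction on the dimension: the vertex links are connected or of dimension at most zero, so they are pure, and the stars of adjacent vertices then have equal dimension.

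Let $\tau$ be the simplex whose relative interior contains $x$. Suppose that some simplex $\sigma\supset\tau$ has a non-spherical link $L$, and choose $\sigma$ maximal. Then $L\ne\emptyset$, and the components of $L$ are closed homology manifolds. The open star of $\sigma$ is a conical chart with link $L$. Its spine is the relative interior of $\sigma$, which is nowhere dense and has $x$ in its closure. We check Assumption 1.

If $L$ is disconnected, then it does not consist of exactly two points. So it has at least three components, or a component with a fundamental class modulo $2$ of positive degree. This gives (i). If $L$ is connected, then it is neither a point, as there are no free faces, nor a circle. So $l=\dim L\ge2$. If $L$ is not orientable, then $H^1(L;\FF_2)\neq0$. If it is orientable, then $H^j(L;\FF)\neq0$ for some $0<j<l$ and some finite field $\FF$, because $L$ is not spherical. In both cases Poincar\'e duality gives (ii).

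A mean near $x$ is also a mean near some point of this spine. By Theorem \ref{thm:main} it sticks to the spine, contrary to statement 2. Hence all these links are spherical, and the open star of $\tau$ is a polyhedral homology manifold.

We now use the theorem of Cannon and Edwards, completed by Freedman in dimension four; see \cite[Section 10.4]{davis}. It states that a polyhedral homology manifold is a topological manifold if its dimension is at most two or all its vertex links are simply connected. In dimension at least three, the link of a point that is not a vertex is the suspension of a connected complex and so is simply connected. Thus statement 1 can only fail if $x$ is a vertex whose link is spherical, of dimension at least two, and not simply connected. The fundamental group of this link is then perfect and non-trivial, hence not free. By case (iii) of Theorem \ref{thm:main}, every mean near $x$ sticks to $\{x\}$, again contrary to statement 2. \qed
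\end{proof}

\begin{remark}
Theorem \ref{thm:manifold} does not extend to complexes with free faces by allowing manifolds with boundary. The cone $\{(w,z)\in\RR^2\times\RR:|z|\le|w|\}$ over an annulus is not a manifold with boundary at its apex. Yet
\begin{align*}
 b(\Prb)=\big(\EE w,\ |\EE w|\,\EE z/\EE|w|\big),\qquad b(\delta_0)=0,
\end{align*}
is a global mean on it. On any non-empty open set of distributions, the moments $(\EE w,\EE z,\EE|w|)$ cover an open subset of $\RR^4$, and $b$ is a submersion of these moments where $\EE w\ne0$. So $b$ sticks to no nowhere dense set.
\end{remark}

\section{The Strata to Which Mean Trees Must Stick}

We state the results of this section for the BHV metric. The implication ``$1\implies2$'' below holds, with the same proof, for every complete metric that induces the usual topology.

\begin{theorem}\label{thm:bhv}
For a stratum $\ort\subset\bhv$ of positive codimension, the following statements are equivalent.
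\begin{enumerate}
\item $\ort$ has codimension one.
\item Every mean near a point of $\overline\ort$ sticks to $\ort$.
\item Every global mean sticks to $\ort$.
\end{enumerate}
Moreover, there is a global mean that does not stick to the union of all strata of codimension at least two.
\end{theorem}

\begin{proof}
``$1\implies2$'' is case (i) of Theorem \ref{thm:main}, with a link of three points, and ``$2\implies3$'' is trivial. It remains to construct the mean in the last sentence. We slice $\bhv$ into metric trees indexed by a vector space, and average in two stages.

\smallskip\noindent
\emph{Sheets.} The map $u_{jk}=-\sum_{e\supset\{j,k\}}y_e$ identifies $\bhv$ with the space of real ultrametrics on $\{1,\dots,N\}$ modulo additive constants \cite{ardila}. Put $u_{jj}=-\infty$ and
\begin{align*}
 h_k=\min_{j<k}u_{jk},\qquad k=2,\dots,N.
\end{align*}
This defines a Lipschitz map $h:\bhv\to W=\RR^{N-1}/\RR(1,\dots,1)$ that is linear on each stratum. If $a(k)<k$ attains the minimum, the ultrametric inequality gives
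\begin{align}\label{eq:recursion}
 u_{jk}=\max\{u_{j\,a(k)},h_k\},\qquad j<k.
\end{align}
Conversely, take any $h$ and any function $a$ with $a(k)<k$. The edges $\{a(l),l\}$ form a spanning tree on $\{1,\dots,N\}$. Then (\ref{eq:recursion}) defines an ultrametric $[a,h]$ with the given $h$: its entry $u_{jk}$ is the largest $h_l$ over the edges $\{a(l),l\}$ on the path from $j$ to $k$. Thus $\bhv$ is covered by finitely many closed sheets, each mapped homeomorphically onto $W$.

By induction on $k$ in (\ref{eq:recursion}), we have $[a,h]=[a',h]$ if and only if $u_{a(k)a'(k)}\le h_k$ for all $k$, where $u=[a,h]$. The path from $a(k)$ to $a'(k)$ only visits vertices smaller than $k$. So for $a\ne a'$ this condition is a non-empty system of inequalities
\begin{align}\label{eq:gluing}
 h_l\le h_k\quad\text{for certain pairs }l<k,
\end{align}
where the pairs depend only on $a$ and $a'$.

\smallskip\noindent
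\emph{Slices.} Let $v\in W$ be the class of $(2,\dots,N)$. Choose a complement $W_0$ of $\RR v$ with a norm, and write $h=t+rv$ with $t\in W_0$. Then (\ref{eq:gluing}) reads $r\ge\theta_{aa'}(t)$, where $\theta_{aa'}(t)$ is the maximum of $(t_l-t_k)/(k-l)$ over those pairs. Put $\theta_{aa}=-\infty$. The slice $X_t=\{y:t(y)=t\}$ therefore consists of finitely many lines, any two of which are glued along an upper half-line. It is a complete metric tree with distance
\begin{align*}
 d_t\big([a,t+rv],[a',t+r'v]\big)=2\max\{r,r',\theta_{aa'}(t)\}-r-r',
\end{align*}
and this is jointly continuous in $t$ and the two points.

Choose $c>0$ such that $w+c|w|v$ has non-decreasing entries for all $w\in W_0$. Adding such a vector to $h$ preserves (\ref{eq:gluing}). Hence for $y=[a,h]$ the point
\begin{align*}
 R_t(y)=[a,\,h+w+c|w|v],\qquad w=t-t(y),
\end{align*}
does not depend on the choice of $a$. This gives a retraction $R_t:\bhv\to X_t$ that is jointly continuous in $(t,y)$.

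\smallskip\noindent
\emph{The mean.} Given $\Prb$, put $t=t(\Prb)=\int t(y)\,\diff\Prb(y)$, and let $b(\Prb)$ be the Fr\'echet mean of $(R_t)_*\Prb$ in the Hadamard space $X_t$. It exists because $d_t(R_ty,R_t\star)$ is at most a constant times $|t|+|y|$. Unanimity is clear. If $b(\Prb)=b(\Qrb)$, then $\Prb$, $\Qrb$ and their mixtures have the same $t$, so pooling is inherited from $X_t$.

For continuity, let $\Qrb_i\to\Prb$, and take $R_t\star$ as the base point in $X_t$. By the linear bound, the Fr\'echet function is jointly continuous on the pairs $(z,\Qrb)$ with $t(z)=t(\Qrb)$, and the sequence $b(\Qrb_i)$ is bounded. Every $z\in X_{t(\Prb)}$ is the limit of the points $R_{t(\Qrb_i)}z$. Hence each limit point of $b(\Qrb_i)$ is a minimizer for $\Prb$, and so equals $b(\Prb)$.

Finally, $\dim W_0=N-3$, whereas strata of codimension at least two have dimension at most $N-4$. So $t$ maps their union into finitely many proper subspaces of $W_0$. The map $t:\bhv\to W_0$ is onto. Therefore $t(b(\Prb))=t(\Prb)$ can be moved off these subspaces by mixing in an arbitrarily small point mass. \qed
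\end{proof}

The mean just constructed depends on an ordering of the taxa. Symmetry brings back the collapse to the star tree. The symmetric group $S_N$ acts on $\bhv$ by relabelling. A distribution is \emph{exchangeable} if it is invariant, and $b$ is \emph{equivariant} if $b(g_*\Prb)=g\,b(\Prb)$ for all $g\in S_N$.

\begin{theorem}\label{thm:star}
For every equivariant global mean on $\bhv$ there is $\eta>0$ with the following property. Let $\Prb$ be exchangeable with finite support, and suppose that every tree in the closed unit ball about $\star$ is at distance less than $\eta$ from the support. Then $\Prb$ is sample sticky on $\{\star\}$, and the probability that $b(\Prb_n)\ne\star$ decays exponentially in $n$.
\end{theorem}

These distributions are dense among all exchangeable ones, even if we require their support to consist of resolved trees.

\begin{proof}
Apply Lemma \ref{lem:finite} to $U=\bhv$, with $B$ the unit ball and with the point masses $\Qrb_0,\dots,\Qrb_D$ at the support of $\Prb$. We obtain an essential equivariant map $f$ on the simplex $K$, and we regard $\Prb$ as a point of its interior $\Omega$. Let $C=f^{-1}(\star)$, a convex set of some dimension $p$.

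The alternating group $A_N$ acts transitively on the clusters of each size, and for each size two of them are incompatible. So $\star$ is the only tree fixed by $A_N$. Hence $C$ contains all $A_N$-invariant points of $K$, among them $\Prb$.

The group $H^{N-2}(\bhv,\bhv\setminus\{\star\})$ has dimension $(N-1)!\ge2$. By (\ref{eq:injective}) and (F1),
\begin{align*}
 \dim H_c^{D-N+2}(C\cap\Omega)\ge2.
\end{align*}
But $C\cap\Omega$ is the union of an open $p$-cell and an open part of its boundary sphere. Its group $H_c^j$ therefore vanishes for $j>p$ and has dimension at most one for $j=p$. It follows that $D-p\le N-3$.

Let $E$ be the linear span of $C-\Prb$, and let $E^\perp$ be its orthogonal complement among the vectors in $\RR^{D+1}$ with sum zero. Since $\Prb\in\Omega$, the space $E$ contains all $A_N$-invariant vectors with sum zero. So $E^\perp$ is a representation of $S_N$ of dimension at most $N-3$ with no non-zero $A_N$-invariant vector. Every irreducible representation of $S_N$ other than the trivial and the sign representation has dimension at least $N-1$, except for one of dimension two when $N=4$; see e.g.\ \cite{rasala}. Therefore $E^\perp=0$.

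So $C$ has interior points, and averaging one of them over $S_N$ gives an invariant interior point $\lambda$. If $\lambda\ne\Prb$, extend the segment from $\lambda$ to $\Prb$ slightly beyond $\Prb$. The new endpoint is an invariant point of $K$ and thus lies in $C$. In either case, $\Prb$ is an interior point of $C$. Since $\Prb_n\in K$, the claims follow from Hoeffding's inequality for the $D+1$ frequencies and the Borel-Cantelli lemma. \qed
\end{proof}

Theorem \ref{thm:star} asserts sample stickiness only. We do not know whether, for $N\ge4$, equivariance always forces Wasserstein stickiness at $\star$.

We now show that continuity and pooling are both needed in Theorem \ref{thm:bhv}. The first example below is an extrinsic mean in the sense of \cite{bp}. The second assigns edge lengths to a greedy consensus tree, cf.\ \cite{bryant}.

\begin{proposition}\label{prop:axioms}
There are unanimous maps $b_1,b_2:\wst{\bhv}\to\bhv$ that take resolved values on a dense open set, such that $b_1$ satisfies pooling and $b_2$ is continuous and equivariant.
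\end{proposition}

\begin{proof}
Let $\bar y(\Prb)=\int y\,\diff\Prb(y)\in\RR^\clu$. The set of $\Prb$ for which the entries of $\bar y(\Prb)$ are positive and distinct is open. It is dense, as one sees by mixing in small masses at trees with a single cluster.

Let $b_1(\Prb)$ be the lexicographically first point of $\bhv$ nearest to $\bar y(\Prb)$ in the Euclidean norm. It is resolved if all entries of $\bar y(\Prb)$ are positive. The nearest points are the minimizers of $z\mapsto\int(|z|^2-2\langle z,y\rangle)\,\diff\Prb(y)$. If the sets of minimizers for two distributions meet, then their intersection is the set of minimizers for every proper mixture. This gives pooling.

Call $w\in\RR^\clu$ \emph{generic} if its entries are distinct. For such $w$, scan the clusters by decreasing weight and keep each one that is compatible with those already kept. The result $G(w)$ is a maximal compatible set. For arbitrary $w$ define
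\begin{align*}
 \rho_e(w)=2\inf\{\|w-w'\|_\infty: w'\text{ generic},\ e\notin G(w')\},\qquad b_2(\Prb)=\rho(\bar y(\Prb)).
\end{align*}
The map $\rho$ is Lipschitz and equivariant. The support of $\rho(w)$ lies in $G(w')$ for all generic $w'$ near $w$, so $\rho(w)\in\bhv$. For generic $w$ the support is $G(w)$, so $\rho(w)$ is resolved.

It remains to show that $\rho_e(y)=y_e$ for $y\in\bhv$. If $\|w'-y\|_\infty<y_e/2$, then $e$ outweighs every cluster incompatible with it. Hence $\rho_e(y)\ge y_e$. For the reverse inequality, choose a maximal compatible set $J$ with $e\notin J$ that contains all other clusters of $y$. Some $e'\in J$ is incompatible with $e$. If $y_e=0$, an arbitrarily small generic perturbation of $y$ ranks $J$ first, so $\rho_e(y)=0$. If $y_e>0$, lower the weight of $e$ to just below $y_e/2$, raise that of $e'$ to just above $y_e/2$, and perturb the other weights slightly. Only members of $J$ then precede $e'$, so $e'$ is kept and $e$ is not. Hence $\rho_e(y)\le y_e$. \qed
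\end{proof}

\section{Application: Changing the Metric or the Loss}

\begin{corollary}\label{cor:loss}
Let $M$, $S$ and $x$ be as in Theorem \ref{thm:main}. Let $F_\Prb$ be the Fr\'echet function (\ref{eq:frechet}). Alternatively, let $M$ be compact and $F_\Prb(z)=\int\ell(z,y)\,\diff\Prb(y)$, for any continuous loss $\ell$ with $\ell(z,y)>\ell(y,y)$ whenever $z\ne y$. Then every neighbourhood of $\delta_x$ contains
\begin{enumerate}
\item a distribution for which $F_\Prb$ has at least two minimizers, or
\item a non-empty open set of distributions for which the minimizer is unique and lies in $S$.
\end{enumerate}
\end{corollary}

\begin{proof}
The Fr\'echet function satisfies $F_\Prb(x)=0$ and
\begin{align*}
 F_\Prb(z)\ge\tfrac12d^2(z,x)-d(z,x)\,W_1(\Prb,\delta_x),
\end{align*}
and $M$ is locally compact at $x$. So in both settings, for $\Prb$ near $\delta_x$, minimizers exist and lie in a fixed compact set. Moreover, $F_\Prb(z)$ is jointly continuous in $(z,\Prb)$. If the minimizer is unique on a small ball about $\delta_x$, then it is continuous there. It also satisfies unanimity and pooling, so Theorem \ref{thm:main} applies. \qed
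\end{proof}

Corollary \ref{cor:loss} applies to the tropical metric on $\bhv$ \cite{tropical}. It also applies to wald space \cite{wald} at every tree with positive pendant edges and a single trifurcation, because the pendant lengths only add a Euclidean factor to the chart. A new geometry may change which distributions are sticky. It can remove stickiness only by giving up uniqueness for distributions arbitrarily close to a point mass at each trifurcation. For the statistical cost of non-uniqueness, see \cite{hundrieser}.

The same alternative appears in Kendall's shape space $\Sigma_3^k$ of $k\ge5$ landmarks in three dimensions \cite{kendall}. A collinear pre-shape has isotropy group $SO(2)$, which acts on the normal slice $\RR^{k-2}\times\mathbb C^{k-2}$ by scalar multiplication in the second factor. The collinear shapes thus have conical charts with link $\mathbb{CP}^{k-3}$, which satisfies (ii). Huckemann's manifold stability theorem \cite{stability} keeps the intrinsic mean off these shapes as soon as the regular shapes have positive probability. By Corollary \ref{cor:loss}, no metric and no continuous loss as above can combine this property with uniqueness for all distributions near the point mass at a collinear shape.

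\end{document}
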